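# A SHORT PROOF OF LOGARITHMIC EFFICIENCY FOR THE MEAN-SHIFT ESTIMATOR OF THE MULTIVARIATE NORMAL TAIL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The tail of a multivariate normal law can be estimated by shifting the mean to the most likely point of the tail. Botev, Mackinlay, and Chen proved that this estimator is logarithmically efficient by using the exact asymptotics of the multivariate Mills ratio. In this article we deduce their theorem in a few lines from a first-order optimality condition and the triangle inequality. We assume only that the covariance matrix is fixed and positive definite, and that the largest threshold diverges to $+\infty$. For a fixed covariance matrix we also find the exact order of the relative second moment, and bound the mixing time of the associated independence sampler started in the tail. Finally, we characterize logarithmic efficiency when the rare event is a closed convex set with nonempty interior.

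## 1 INTRODUCTION

Far from the origin, a normal tail probability is governed by the largest value that the density takes on the tail. In one dimension this is expressed by the ratio of (Mills 1926),
$$\overline\Phi(\gamma)\simeq \phi(\gamma)/\gamma,\qquad\gamma\uparrow\infty,$$
between the standard normal tail $\overline\Phi$ and density $\phi$. (We write $f\simeq g$ if $f/g\to1$, $f=\mathcal O(g)$ if $f/g$ stays bounded, and $f=\Theta(g)$ if both $f/g$ and $g/f$ stay bounded.) A multivariate version for special thresholds is due to (Savage 1962). Bounds and exact asymptotics for general thresholds are given in (Hashorva and Hüsler 2003, Hashorva 2005).

The corresponding simulation problem is to estimate
$$\ell(\gamma)=\mathbb P(\boldsymbol Y\ge\boldsymbol l(\gamma)),\qquad \boldsymbol Y\sim\mathsf N(\mathbf 0,\Sigma),\tag{1}$$
where $\Sigma\in\mathbb R^{d\times d}$ is fixed and positive definite, and $\max_i l_i(\gamma)\to\infty$. The main result of (Botev et al. 2017, Theorem 2) is that importance sampling from $\mathsf N(\boldsymbol\mu,\Sigma)$ is logarithmically efficient when $\boldsymbol\mu$ is the most likely point of the tail. Their proof partitions the variables according to the active constraints of a quadratic program, and assumes that this partition is eventually constant in $\gamma$. It then solves a second quadratic program and applies the Hashorva–Hüsler asymptotics twice.

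Other routes to such results are known. The dominating point method of (Sadowsky and Bucklew 1990) combines a pointwise bound on the likelihood ratio with a large deviations principle, which here covers thresholds of the form $\gamma\boldsymbol l_0$. Polyhedra with one moving constraint are treated in (Bai et al. 2020) by an asymptotic analysis of integrals over inner and outer approximations. The closest arguments to ours are (Arief et al. 2020, Theorem 5) and (Arief et al. 2021, Theorem 1). They inscribe a truncated cone or an orthant at the dominating point and estimate its probability up to a polynomial factor, under a polynomial growth condition on the tilting parameter.

In this article we keep the classical bound on the likelihood ratio and remove the rest of the analysis. If $r$ is the distance from the origin to the tail, then logarithmic efficiency tolerates an error of order $r$ in $\ln\ell$. It is therefore enough to inscribe a cube of *fixed* size and apply the triangle inequality. No integral is evaluated and no limit theorem is invoked. Nothing is assumed about the active set, or about the direction or speed of $\boldsymbol l(\gamma)$.

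Bounding a probability by a volume times a minimal density is itself a standard device from Laplace's method. For instance, (Dolgikh and Potanin 2026, Lemma 6.1.1) use a fixed simplex to bound the normal distribution function, with a larger exponent. Our point is that this device, applied at $\boldsymbol\mu$, already gives the whole theorem.

We proceed as follows. Section 2 and the proof of Theorem 1 in Section 3 make up the complete new proof. The remainder of Section 3 recovers the polynomial error bound of (Botev et al. 2017) in a sharp form. Section 4 applies that bound to Markov chain sampling, and Section 5 treats convex domains.

## 2 GEOMETRY OF THE MULTIVARIATE NORMAL TAIL

We use the norm $\|\boldsymbol y\|_\Sigma=(\boldsymbol y^\top\Sigma^{-1}\boldsymbol y)^{1/2}$, so that the $\mathsf N(\mathbf 0,\Sigma)$ density is $\phi_\Sigma(\boldsymbol y)=\phi_\Sigma(\mathbf 0)\exp(-\|\boldsymbol y\|_\Sigma^2/2)$. Let $\boldsymbol\mu$ be the point of least norm in the closed convex set $A=\{\boldsymbol y:\boldsymbol y\ge\boldsymbol l\}$. This is the point called $\boldsymbol x^*$ in (Botev et al. 2017). Put
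$$r=\|\boldsymbol\mu\|_\Sigma,\qquad\boldsymbol\lambda=\Sigma^{-1}\boldsymbol\mu .$$

For $\boldsymbol y\in A$, the function $t\mapsto\|\boldsymbol\mu+t(\boldsymbol y-\boldsymbol\mu)\|_\Sigma^2$ on $[0,1]$ is smallest at $t=0$. Its derivative there is thus nonnegative:
$$\boldsymbol\lambda^\top(\boldsymbol y-\boldsymbol\mu)\ge0,\qquad\boldsymbol y\in A.\tag{2}$$
Expanding $\|\boldsymbol\mu+(\boldsymbol y-\boldsymbol\mu)\|_\Sigma^2$ now gives the dominating point bound
$$\frac{\phi_\Sigma(\boldsymbol y)}{\phi_\Sigma(\boldsymbol y-\boldsymbol\mu)}=e^{-r^2/2-\boldsymbol\lambda^\top(\boldsymbol y-\boldsymbol\mu)}\le e^{-r^2/2},\qquad\boldsymbol y\in A.\tag{3}$$

## 3 LOGARITHMIC EFFICIENCY OF THE TAIL ESTIMATOR

Write $\mathbb P_{\boldsymbol\mu}$ and $\mathbb E_{\boldsymbol\mu}$ for probability and expectation when $\boldsymbol Y\sim\mathsf N(\boldsymbol\mu,\Sigma)$. The estimator of (1) studied by (Botev et al. 2017) is
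$$\hat\ell=\frac{\phi_\Sigma(\boldsymbol Y)}{\phi_\Sigma(\boldsymbol Y-\boldsymbol\mu)}\,\mathbb I\{\boldsymbol Y\in A\},\qquad\boldsymbol Y\sim\mathsf N(\boldsymbol\mu,\Sigma),\tag{4}$$
and it satisfies $\mathbb E_{\boldsymbol\mu}\hat\ell=\ell$.

**Theorem 1 (Logarithmic Efficiency)** Let $\Sigma$ be fixed and positive definite, and let $\max_i l_i(\gamma)\to\infty$ as $\gamma\uparrow\infty$. Then
$$\lim_{\gamma\uparrow\infty}\frac{\ln\mathbb E_{\boldsymbol\mu}\hat\ell^2(\gamma)}{\ln\ell(\gamma)}=2.$$

*Proof.* The cube $\boldsymbol\mu+[0,1]^d$ lies in $A$ and has volume one. By the triangle inequality its points have norm at most $r+b$, where $b=\max_{\boldsymbol z\in[0,1]^d}\|\boldsymbol z\|_\Sigma$ does not depend on $\gamma$. This fact, Jensen's inequality, and (3) give, in turn,
$$\phi_\Sigma(\mathbf 0)^2\,e^{-(r+b)^2}\;\le\;\ell^2\;\le\;\mathbb E_{\boldsymbol\mu}\hat\ell^2\;\le\;e^{-r^2}.$$
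Since $\max_i\mu_i\ge\max_i l_i\to\infty$, we have $r\to\infty$. Taking logarithms yields $2\ln\ell\simeq-r^2\simeq\ln\mathbb E_{\boldsymbol\mu}\hat\ell^2$. □

Theorem 1 contains Theorem 2 of (Botev et al. 2017). Their Assumption 1 only relabels the coordinates, and their Assumption 2, on the active set, is not needed. Our hypothesis is their standing requirement that a component of $\boldsymbol l$ diverge to $\infty$.

They also express this requirement as $\|\boldsymbol l\|\to\infty$, but the sign of the diverging component matters. For $\Sigma=\mathrm I_2$ and $\boldsymbol l=(1,-\gamma)^\top$ the event does not become rare. In that case $\ell\to\overline\Phi(1)$ and $\mathbb E_{\boldsymbol\mu}\hat\ell^2\to e\,\overline\Phi(2)$, so the ratio of logarithms tends to about $1.51$.

The original proof goes beyond the statement of the theorem by bounding the relative second moment in terms of the Lagrange multipliers $\lambda_k$. We obtain such a bound by integrating over the same cube, which is essentially the inscribed orthant argument of (Arief et al. 2021). We also add a matching lower bound.

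**Theorem 2 (Exact Order of the Relative Second Moment)** Let $\Sigma$ be positive definite. There are constants $c_1,c_2>0$, depending only on $\Sigma$, such that for every $\boldsymbol l\in\mathbb R^d$,
$$c_1\Lambda\;\le\;\frac{\mathbb E_{\boldsymbol\mu}\hat\ell^2}{\ell^2}\;\le\;\frac{e^{-r^2/2}}{\ell}\;\le\;c_2\Lambda,\qquad\text{where }\ \Lambda=\prod_{k=1}^d(1+\lambda_k).\tag{5}$$

*Proof.* Applying (2) to points that differ from $\boldsymbol\mu$ only in coordinate $k$ shows that
$$\lambda_kz_k\ge0\quad\text{for all }z_k\ge l_k-\mu_k.\tag{6}$$
In particular $\lambda_k\ge0$. By (3) and (6), for $s=1,2$ we have $\mathbb E_{\boldsymbol\mu}\hat\ell^s=e^{-sr^2/2}J_s$, where
$$J_s=\int_{\boldsymbol z\ge\boldsymbol l-\boldsymbol\mu}e^{-s\sum_k\lambda_k|z_k|}\,\phi_\Sigma(\boldsymbol z)\,\mathrm d\boldsymbol z .$$
The domain of integration contains $[0,1]^d$. Choose $m,M>0$, depending only on $\Sigma$, such that
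$$m\,\mathbb I\{\boldsymbol z\in[0,1]^d\}\le\phi_\Sigma(\boldsymbol z)\le Me^{-\sum_k|z_k|},\qquad\boldsymbol z\in\mathbb R^d.$$
Both bounds factor over the coordinates. For $a\ge0$ we have $\int_{\mathbb R}e^{-(1+a)|z|}\mathrm dz=2/(1+a)$, and $e^a\ge1+a$ gives $\int_0^1e^{-az}\mathrm dz\ge1/(1+a)$. Hence
$$m\le J_s\prod_{k=1}^d(1+s\lambda_k)\le2^dM.$$
It follows that $m\Lambda/(8^dM^2)\le J_2/J_1^2$ and $1/J_1\le\Lambda/m$. Together with $J_2\le J_1$, this is (5). □

The growth of $\Lambda$ is at most polynomial in the threshold. Indeed, let $l_{\max}=\max_il_i>0$. Then $A$ contains $(l_{\max},\dots,l_{\max})^\top$, so $r$ and each $\lambda_k$ are at most a constant multiple of $l_{\max}$. Thus
$$\Lambda=\mathcal O\big((1+l_{\max})^d\big).\tag{7}$$

By (6), an inactive constraint ($\mu_k>l_k$) has $\lambda_k=0$ and contributes a factor of one to $\Lambda$. If the positive multipliers stay bounded away from zero, then $\Lambda=\Theta(\prod_{k:\lambda_k>0}\lambda_k)$, which is the bound displayed at the end of the original proof.

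In general $1+\lambda_k$ cannot be replaced by $\lambda_k$. For $\Sigma=\mathrm I_2$ and $\boldsymbol l=(\gamma,\gamma^{-2})^\top$, both constraints are active and $\lambda_1\lambda_2=1/\gamma\to0$, whereas a relative second moment is at least one. The lower bound in (5) shows that no valid bound improves on $\Lambda$ by more than a constant factor.

## 4 LOGARITHMIC EFFICIENCY OF THE MARKOV CHAIN SAMPLER

The same estimate controls simulation from the conditional density $\pi(\boldsymbol y)=\phi_\Sigma(\boldsymbol y)\mathbb I\{\boldsymbol y\in A\}/\ell$. Let $g(\boldsymbol y)=\phi_\Sigma(\boldsymbol y-\boldsymbol\mu)$ and $w=\pi/g$. From a state $\boldsymbol y\in A$, the independence sampler of (Botev et al. 2017) proposes $\boldsymbol Z\sim g$ and accepts it with probability $\min\{1,w(\boldsymbol Z)/w(\boldsymbol y)\}$.

Denote its $t$-step kernel by $\kappa_t$. For $\epsilon\in(0,1)$, define the mixing time
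$$T=\min\Big\{t:\ \sup_{\boldsymbol y\in A}\ \sup_B|\kappa_t(B\,|\,\boldsymbol y)-\pi(B)|\le\epsilon\Big\},$$
where $B$ ranges over Borel sets. In the terminology of that paper, the chain is uniformly logarithmically efficient if $\limsup_\gamma\ln T/\ln\gamma<\infty$.

**Proposition 1 (Mixing Time)** For every $\boldsymbol l$ we have $T\le\lceil c_2\Lambda\ln(1/\epsilon)\rceil$. In particular, if $\Sigma$ is fixed and $0<l_{\max}(\gamma)=\mathcal O(\gamma^q)$ for some $q>0$, then the chain is uniformly logarithmically efficient.

*Proof.* We follow the argument of (Mengersen and Tweedie 1996). By (3) and (5), $w\le1/\delta$ with $\delta=1/(c_2\Lambda)$. The density of an accepted move from $\boldsymbol y$ to $\boldsymbol z$ is therefore
$$\min\{g(\boldsymbol z),\pi(\boldsymbol z)/w(\boldsymbol y)\}\ge\delta\pi(\boldsymbol z).$$
So each step can be realized as an exact draw from $\pi$ with probability $\delta$, whatever the current state. After such a draw the law of the chain remains $\pi$, by stationarity. The total variation error after $t$ steps is thus at most $(1-\delta)^t\le e^{-\delta t}$. The last claim follows from (7). □

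The growth condition on $l_{\max}$, which links the threshold to $\gamma$, is left implicit in (Botev et al. 2017, Proposition 1).

## 5 EXTENSION TO CONVEX DOMAINS

Inequalities (2) and (3) use only that $A$ is closed and convex. For such a set we may therefore define $\boldsymbol\mu,r,\boldsymbol\lambda$ as before and use (4) to estimate $\ell=\mathbb P(\boldsymbol Y\in A)$. The set need not contain a fixed cube at $\boldsymbol\mu$, and the role of the cube passes to the hitting probability $p=\mathbb P_{\boldsymbol\mu}(\boldsymbol Y\in A)$.

The proof below is a non-asymptotic form of the change-of-measure lower bound in Cramér's theorem (Dembo and Zeitouni 1998). Necessary and sufficient conditions for general changes of measure, under a joint large deviations principle, are given in (Guyader and Touchette 2020).

**Proposition 2 (Convex Domains)** Let $\Sigma$ be positive definite, and let $A$ be closed and convex, with nonempty interior and $\mathbf 0\notin A$. Then
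$$\ln\frac1p\;\le\;\ln\frac{\mathbb E_{\boldsymbol\mu}\hat\ell^2}{\ell^2}\;\le\;\ln\frac2p+2\sqrt{\ln\frac1p\,\ln\frac1\ell}.\tag{8}$$
Along any family of such problems with $\ell\to0$, in which $d$ and $\Sigma$ may also vary, $\ln\mathbb E_{\boldsymbol\mu}\hat\ell^2/\ln\ell\to2$ if and only if $\ln p/\ln\ell\to0$.

*Proof.* The Cauchy–Schwarz inequality gives $\ell^2\le p\,\mathbb E_{\boldsymbol\mu}\hat\ell^2$, which is the lower bound.

Under $\mathbb P_{\boldsymbol\mu}$ the variable $N=\boldsymbol\lambda^\top(\boldsymbol Y-\boldsymbol\mu)/r$ is standard normal. For $a=\sqrt{2\ln(1/p)}$ we have $\overline\Phi(a)\le\frac12e^{-a^2/2}=p/2$. Hence the event $\{\boldsymbol Y\in A,\ N\le a\}$ has probability at least $p/2$. On this event $\hat\ell\ge e^{-r^2/2-ar}$, so $\ell\ge\frac p2e^{-r^2/2-ar}$. By (3),
$$\frac{\mathbb E_{\boldsymbol\mu}\hat\ell^2}{\ell^2}\le\frac{e^{-r^2/2}}{\ell}\le\frac2p\,e^{ar}.$$
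Inequality (3) also gives $\ell\le e^{-r^2/2}$, that is, $r\le\sqrt{2\ln(1/\ell)}$. This proves the upper bound. Dividing (8) by $\ln(1/\ell)$ gives the equivalence. □

## 6 CONCLUSIONS

For a fixed positive definite covariance matrix and a diverging largest threshold, the mean-shift estimator is logarithmically efficient because of two inclusions. The tail lies in the half-space (2), and it contains a unit cube with a vertex at $\boldsymbol\mu$. Exact tail asymptotics and a stable active set are not required. A further elementary integration identifies $\prod_k(1+\lambda_k)$ as the exact order of the relative second moment, and the same quantity bounds the mixing time of the independence sampler.

Convexity is what guarantees the half-space inclusion, so we make no claim about the nonconvex domains allowed in (Botev et al. 2017, Section 6). The constants in Theorem 2 have not been optimized, and it would be useful to determine their best dependence on the dimension.
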